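# Optimal Feedback Tradeoffs for Frequency Moments in Distributed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the coordinator must say to $k$ sites in order to estimate the frequency moment $F_p$ of their data within a factor $1\pm\varepsilon$. For every $p>1$ and every budget of $D$ bits sent by the coordinator, we determine the optimal total communication up to polylogarithmic factors. The answer is the same in the coordinator model and in the distributed tracking model.

For $p>2$, the communication is $\tilde\Theta\big(k^{p-1}/(\varepsilon^p(D+1)^{p/2-1})\big)$ until $D$ reaches $1/\varepsilon^2$. The lower bound allows broadcasts and any number of rounds. Thus the optimal $\tilde O(k^{p-1}/\varepsilon^2)$ cost attained by Esfandiari et al. and by Huang, Xiong, Zhu and Wei needs $\tilde\Theta(1/\varepsilon^2)$ bits of feedback, independently of $k$. For $p=2$, feedback is unnecessary, even for tracking. For $1<p<2$ a different tradeoff appears: the communication starts at $k/\varepsilon^2$ and decreases first as $D^{p-2}$ and then as $D^{-1}$, until it reaches $k+k^{p-1}/\varepsilon^2$.

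## 1 Introduction

In many distributed systems the two directions of a link have different costs. A sensor may report often but listen rarely, and a logging service may have no return channel at all. The standard models add the two directions together. In the *coordinator model*, each of $k$ sites holds a multiset of items from $[n]$, and a coordinator must evaluate a function of their union. In the *distributed tracking model* [5], the items arrive over time and the coordinator must keep its answer current.

We study the frequency moment $F_p=\sum_jv_j^p$, where $v_j$ is the total frequency of item $j$. Its total communication is now understood. Woodruff and Zhang [13] proved a lower bound of $\tilde\Omega(k^{p-1}/\varepsilon^2)$ for $p>1$. For $p\ge2$, Esfandiari et al. [6] matched it with a two-round protocol, and Huang, Xiong, Zhu and Wei [7] matched it in the tracking model. Woodruff, Xie and Zhou [12] recently obtained $\tilde\Theta(k+k^{p-1}/\varepsilon^2)$ for all $p>1$. Here and below, $p$ is a constant and tildes hide $\mathrm{polylog}(n)$ factors.

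Much less is known about the messages sent by the coordinator, which we call *feedback*. Some feedback is needed for optimal count tracking [8]. For $F_p$ with $p>2$, one-round protocols need $\tilde\Omega(k^{p-1}/\varepsilon^p)$ bits [6], and $\tilde O(k^{p-1}/\varepsilon^{p+2})$ bits suffice [7]. These results treat feedback as either absent or unlimited.

The framework of [7] suggests a finer question. Its heavy hitter algorithms can run without feedback, because each site samples according to its own local moment. Its optimal $F_p$ algorithms then send about $1/\varepsilon^2$ item names to every site. How much of this feedback is needed, and what does each bit of it save?

### 1.1 Our Results

For $d\ge1$, define

$$
\Phi_p(d)=\begin{cases}
\dfrac{k^{p-1}}{\varepsilon^2}+\dfrac{k^{p-1}}{\varepsilon^p\,d^{p/2-1}}, & p\ge2,\\[3mm]
k+\dfrac{k^{p-1}}{\varepsilon^2}+\dfrac{k}{\varepsilon^2d}\min\{d,\varepsilon^{-2}\}^{p-1}, & 1<p<2.
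\end{cases}
$$

**Theorem 1.** *Fix $p>1$. Let $k\ge2$, $\varepsilon\le\varepsilon_0(p)$, $n\ge(k/\varepsilon)^{2p}$ and $D\ge0$. In both models, the optimal communication for $F_p$ estimation with at most $D$ bits of feedback is $\tilde\Theta(\Phi_p(D+1))$. In the coordinator model two rounds suffice.*

**Large moments.** For $p>2$, feedback improves the dependence on $\varepsilon$. Our algorithm pays separately for each recipient of a message, while the lower bound charges a broadcast only once. Broadcasting therefore does not help. Optimal tracking is possible with $\tilde O(1/\varepsilon^2)$ bits of feedback over the whole stream, so when $k$ is large most sites never hear from the coordinator. At $D=0$, the algorithm meets the one-round lower bound of [6], even while tracking.

**Small moments.** For $1<p<2$, feedback improves the dependence on $k$. Here broadcasting matters greatly: $\mathrm{polylog}(n)$ broadcast bits remove the tradeoff (Section 3.3). Both tradeoffs vanish at $p=2$.

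**Table 1.** Optimal communication in both models, up to polylogarithmic factors, with $d=D+1$. The values for unlimited feedback are from [6, 7, 12, 13].

| Moment | Feedback | Communication |
|---|---|---|
| $p>2$ | $d\le\varepsilon^{-2}$ | $k^{p-1}/(\varepsilon^pd^{p/2-1})$ |
| $p>2$ | $d\ge\varepsilon^{-2}$ | $k^{p-1}/\varepsilon^2$ |
| $p=2$ | any | $k/\varepsilon^2$ |
| $1<p<2$ | $d\le\min\{k,\varepsilon^{-2}\}$ | $k/(\varepsilon^2d^{2-p})$ |
| $1<p<2$ | $\varepsilon^{-2}\le d\le k$ | $k+k^{p-1}/\varepsilon^2+k/(\varepsilon^{2p}d)$ |
| $1<p<2$ | $d\ge k$ | $k+k^{p-1}/\varepsilon^2$ |

### 1.2 Technical Overview

**Algorithms.** Like [7], we use recursive sketching [3]. We observe that it multiplies each estimation error by an independent random sign. It is therefore enough to estimate each $v_j^p$ with mean squared error $\varepsilon^2F_pv_j^p$, and the estimates may be biased and correlated. This tolerance to bias is similar in spirit to precision sampling [1].

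Each site forwards an arrival with probability roughly proportional to the relative increase in its local moment. For $p\ge2$, we adapt the thresholding of [7] and ignore the first $\gamma v_j/k$ copies of $j$ at each site. This costs $\tilde O(k^{p-1}\gamma^{2-p}/\varepsilon^2)$ bits and leaves a relative bias of $\gamma$. Asking $d$ random sites about the heaviest items reduces its effect by $\sqrt d$, so we can take $\gamma=\varepsilon\sqrt d$. For $p<2$, the difficulty is that a site does not know its share of the data. The coordinator samples about $d$ sites according to their shares and tells them to send more.

**Lower bounds.** We start from multiparty disjointness with one extra player who holds a large spike, as in [14, 6], and compose $N$ copies with Gap-Hamming [4], as in [13]. The new step is an inequality that prices the two directions differently (Lemmas 6 and 7), in the manner of lopsided disjointness [10]. Unless the coordinator sends $\Omega(N)$ bits, the sites must pay for searching nearly every copy. For $p<2$, we show that a site that has not been contacted must send a long message, because it cannot tell whether only $O(D+1)$ sites hold data.

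## 2 Preliminaries

**Notation.** Let $v_{ij}$ be the frequency of $j$ at site $i$, and $v_j=\sum_iv_{ij}$. Write $F=\sum_jv_j^p$ and $F_i=\sum_jv_{ij}^p$, so that $\sum_iF_i\le F$. The vector $(v_j^p)_j$ is denoted $v^p$. There are at most $m$ arrivals, where $n^2\le m\le\mathrm{poly}(n)$. The parameters are as in Theorem 1. Constants $C,c>0$ depend only on $p$ and may change between occurrences. Entropy is measured in nats.

**Problem definition.** The coordinator must output $(1\pm\varepsilon)F$ with probability at least $2/3$. In the tracking model, this is required at each fixed time of a stream chosen in advance. Exchanges finish between arrivals, and time steps may be idle. Public randomness is available.

The *communication* $U$ is the worst-case number of bits sent in both directions. The *feedback* $D$ is the worst-case number sent by the coordinator.

Protocols run for $\mathrm{poly}(n)$ steps. A site decides when and what to send from its own input, its coins and the messages it has received. To prevent free signalling through timing, messages are self-delimiting and are charged for an $O(\log n)$-bit header naming the site and the step. A list of messages of total length at most $b$ then takes at most $4^b$ values, so its entropy is at most $2b$.

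**Fact 1** ([13]; see also [12]). *For $p>1$ and any amount of feedback, $U=\tilde\Omega(k+k^{p-1}/\varepsilon^2)$ in both models.*

A shared clock does not affect this fact. The term $k$ holds because a site that has not been contacted cannot tell whether it holds the only item. The clock can then be removed with $\tilde O(U+k)$ extra bits, by having each site announce when it next plans to speak.

**Recursive sketching.** We use the estimator of [3], with the following notion in place of covers.

**Definition 1.** A random vector $\hat u$ is an *$\varepsilon$-profile* of a non-negative vector $u$ if there is an event $\mathcal E$ of probability at least $1-n^{-2}$ such that $\mathsf E[\mathbf 1_{\mathcal E}\|\hat u-u\|_2^2]\le\varepsilon^2\|u\|_1^2$.

Let $\phi=\lceil\log_2(100n)\rceil$ and $A_0=[n]$. Using public randomness, form $A_{l+1}$ by keeping each element of $A_l$ independently with probability $1/2$. For $j\in A_l$, set $\chi_{lj}=-1$ if $j$ is kept and $\chi_{lj}=1$ otherwise. Let $u^l$ be the restriction of $u$ to $A_l$.

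**Lemma 1.** *Suppose that, given $A_l$, the vector $\hat u^l$ is an $\varepsilon$-profile of $u^l$ generated independently of $A_{l+1}$. With probability at least $0.95$, the estimate*
$$\hat F=\sum_{l<\phi}2^l\sum_{j\in A_l}\chi_{lj}\hat u^l_j$$
*is within $100\phi\varepsilon\|u\|_1$ of $\|u\|_1$.*

*Proof.* We have $\sum_{j\in A_l}\chi_{lj}u_j=\|u^l\|_1-2\|u^{l+1}\|_1$. With exact values, the estimate would therefore telescope to $\|u\|_1$ whenever $A_\phi=\emptyset$. This event has probability at least $0.99$.

The signs are independent of the errors, so Cauchy–Schwarz gives
$$\mathsf E\Big[\mathbf 1_{\mathcal E_l}\Big|\sum_{j\in A_l}\chi_{lj}(\hat u_j^l-u_j)\Big|\ \Big|\ A_l\Big]\le\varepsilon\|u^l\|_1.$$
Since $\mathsf E[2^l\|u^l\|_1]=\|u\|_1$, the lemma follows from Markov's inequality and a union bound over the events $\mathcal E_l$. ∎

## 3 Distributed Frequency Moments with Limited Feedback

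By Lemma 1, it suffices to track a profile of $v^p$.

### 3.1 Sampling and Choice of Scale

Let $f_i$ be $F_i$ rounded down to a power of two, or zero if $F_i=0$. Each site reports every change of $f_i$, at a total cost of $\tilde O(k)$ bits. The coordinator thus knows $f=\sum_if_i\le F$. We call the $s$th copy of item $j$ at site $i$ the *token* $(i,j,s)$.

> **Algorithm 1: Sampler of rate $\beta$ at site $i$**
>
> 1. When token $(i,j,s)$ arrives, update $f_i$. Give the token weight $w=s^{p-1}/f_i$ and an independent uniform number $\xi\in[0,1]$.
> 2. Send the token, with the value of $f_i$ at its arrival, if $\xi\le\beta w$.
> 3. If $\beta$ is later raised, send the earlier tokens that now pass this test.

The *estimated size* of a set of tokens is the sum of $1/\min\{1,\beta w\}$ over its members that were sent.

**Lemma 2.** *A sampler of final rate $\beta$ sends $O(\beta\log n)$ tokens in expectation. At any time, the estimated size of a set $R$ of tokens at site $i$ has mean $|R|$ and variance at most $(f_i/\beta)\sum_{(i,j,s)\in R}s^{1-p}$.*

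*Proof.* Since $s^{p-1}\le s^p-(s-1)^p$, a token's weight is at most twice the increase in $F_i$ divided by the new $F_i$. The weights therefore sum to at most $2(1+p\ln m)$. Each token contributes mean $1$ and variance at most $1/(\beta w)$, and $f_i$ never decreases. ∎

The next lemma bounds feedback over a whole stream.

**Lemma 3.** *Let $x_a(t)\ge0$ be non-decreasing in time, and suppose the nonzero values of $x(t)=\sum_ax_a(t)$ lie in $[1/\mathrm{poly}(n),\mathrm{poly}(n)]$. Then $\sum_a\max_tx_a(t)/x(t)=O(\log n)$.*

*Proof.* Over the times when $2^l\le x(t)<2^{l+1}$, the maxima sum to at most $2$. There are $O(\log n)$ such periods. ∎

A *guess* is a power of two $T\in[1/2,m]$. For every item and guess, both algorithms produce an estimate satisfying
$$|\hat v_j(T)-v_j|\le C_0\big(\varepsilon\sqrt{f/T^p}+\gamma\big)(T+v_j),\qquad\text{where }\gamma\le\frac1{8C_0}.\tag{1}$$
Put $T_*=(64C_0^2\varepsilon^2f)^{1/p}$. The *scale* $T_j$ is the largest guess $T\ge T_*$ with $\hat v_j(T)\ge T$, or zero if there is none. Given a final estimate $y_j$ of $v_j$, we clip it to $[0,4T_j]$ and let $\hat u_j$ be the $p$th power of the result.

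**Lemma 4.** *Assume (1). For every $j$, either $T_j=0$ and $v_j^p\le C\varepsilon^2F$, or $v_j/4<T_j\le2v_j$. Moreover,*
$$\|\hat u-v^p\|_2^2\le C\varepsilon^2F^2+C\sum_{j:T_j>0}v_j^{2p-2}(y_j-v_j)^2.$$

*Proof.* For $T\ge T_*$, the error in (1) is at most $(T+v_j)/4$. Such a guess passes the test if $T\le v_j/2$ and fails if $T>2v_j$. This gives the bounds on a nonzero $T_j$. It also shows that $T_j=0$ forces $v_j\le4T_*$.

An item with $T_j=0$ contributes $v_j^{2p}\le C\varepsilon^2Fv_j^p$. For any other item, clipping does not increase the error, and $x^p$ has derivative at most $p(8v_j)^{p-1}$ on $[0,4T_j]$. ∎

To obtain an $O(\varepsilon)$-profile, it remains to ensure that
$$\mathsf E(y_j-v_j)^2\le C\varepsilon^2Fv_j^{2-p}\qquad\text{whenever }T_j>0.\tag{2}$$
Here the expectation is conditional on a successful outcome of the estimates in (1).

### 3.2 $F_p$ for $p\ge2$

Fix $1\le d\le1/(256\varepsilon^2)$, and set
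$$\gamma=\varepsilon\sqrt d,\qquad\beta=(1+\ln m)\,k^{p-2}\gamma^{2-p}/\varepsilon^2.$$
To open a *subscription* to item $j$, the coordinator sends $j$ to a uniformly random site $i$. That site sends each token $(i,j,s)$, past or future, with probability $1/s$. Different subscriptions use independent randomness.

> **Algorithm 2: Tracking a profile, $p\ge2$**
>
> 1. Run a sampler of rate $\beta$ at every site. For each $j$ and $T$, estimate the number of tokens of $j$ with $s>\gamma T/k$. Let $\hat v_j(T)$ be the median over $O(\log n)$ independent copies.
> 2. Compute the scales $T_j$. Let $T_j^+$ be the largest value of $T_j$ so far.
> 3. If $T_j^+>0$, set $n_j=\big\lceil d\,(T_j^+)^p/\sum_{j'}(T_{j'}^+)^p\big\rceil-1$. Open subscriptions until $j$ has at least $n_j$ of them.
> 4. For each of the first $n_j$ subscriptions, compute $k$ times the sum of the received values $s\le\gamma T_j/k$. Let $\hat b_j$ be the average, or zero if $n_j=0$.
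> 5. For $T_j>0$, set $y_j=\hat v_j(T_j)+\hat b_j$.

**Theorem 2.** *At any fixed time, Algorithm 2 gives an $O(\varepsilon)$-profile of $v^p$. Its expected communication is $\tilde O(k^{p-1}/(\varepsilon^pd^{p/2-1}))$. Its feedback is $\tilde O(d)$, and is zero when $d=1$.*

*Proof.* Let $b_j(T)\le\gamma T$ be the number of tokens ignored in Step 1. By Lemma 2 and $p\ge2$, each copy of the estimate has mean $v_j-b_j(T)$ and variance at most
$$\frac f\beta\sum_{\gamma T/k<s\le m}s^{1-p}\le\frac f\beta(1+\ln m)(\gamma T/k)^{2-p}=\varepsilon^2fT^{2-p}.$$
With probability $1-n^{-2}$, the medians are within $2\varepsilon\sqrt{fT^{2-p}}$ of these means for all items, guesses and times. Condition on such an outcome of the samplers. Then (1) holds with $C_0=2$. The numbers $T_j$ and $n_j$ are now fixed, and the randomness of the subscriptions is unaffected.

Let $T_j>0$ and $\tau=\gamma T_j/k$. Each quantity in Step 4 has mean $b_j(T_j)$ and second moment at most $k^2(\tau^2+\sum_{s\le\tau}s)\le2\gamma^2T_j^2$. Hence, including the case $n_j=0$,
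$$\mathsf E\big(\hat b_j-b_j(T_j)\big)^2\le\frac{4\gamma^2T_j^2}{n_j+1}.$$
Lemma 4 gives $T_{j'}^+\le2v_{j'}$ for all $j'$, so $n_j+1\ge8^{-p}dv_j^p/F$. As $\gamma^2=\varepsilon^2d$, the last display is at most $C\varepsilon^2Fv_j^{2-p}$. The squared error of the median obeys the same bound. This proves (2).

**Communication cost.** The samplers cost $\tilde O(k\beta)$ bits. By Lemma 3, only $O(d\log n)$ subscriptions are ever opened. Each costs $\tilde O(1)$ bits, and $d\le k\beta$. If $d=1$, every $n_j$ is zero. ∎

### 3.3 $F_p$ for $1<p<2$

Fix $1\le d\le k$, and set
$$\beta=\frac{\min\{d,\varepsilon^{-2}\}^{p-1}}{\varepsilon^2d},\qquad B=\frac{k^{p-1}}{\varepsilon^2}.$$
For a nonempty site, let $\sigma_i=f_i/f$ be its current share, and let $\pi_i=\min\{1,d\sigma_i\}$.

> **Algorithm 3: Tracking a profile, $1<p<2$**
>
> 1. Every site runs a first sampler of rate $\beta$. The coordinator draws independent uniform numbers $\zeta_i\in[0,1]$ once.
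> 2. Whenever $\zeta_i\le\pi_i$, the coordinator makes site $i$ run an independent second sampler of rate at least $B\sigma_i/\pi_i$. Requested rates are rounded up to powers of two and never lowered.
> 3. For a guess $T$, call $(i,j,s)$ *low* if $\pi_i=1$ or $s\le\varepsilon^2\pi_iT$, and *high* otherwise.
> 4. Estimate the high tokens of $j$ from the first samplers. Estimate the low tokens at site $i$ from its second sampler, multiplied by $\mathbf 1(\zeta_i\le\pi_i)/\pi_i$. Add these estimates.
> 5. Let $\hat v_j(T)$ be the median over $O(\log n)$ independent copies of Steps 1–4. For $T_j>0$, set $y_j=\hat v_j(T_j)$.
>
> If $d=1$, omit Step 2 and call every token high.

**Theorem 3.** *At any fixed time, Algorithm 3 gives an $O(\varepsilon)$-profile of $v^p$. Its expected communication is $\tilde O(\Phi_p(d))$. Its expected feedback is $\tilde O(d)$, and is zero when $d=1$.*

*Proof.* The estimate in Step 4 is unbiased, and the sites contribute independently. Its variance has three parts.

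The selection of sites contributes only when $\pi_i<1$. This part is at most
$$\sum_i\frac{\min\{v_{ij},\varepsilon^2\pi_iT\}^2}{\pi_i}\le\varepsilon^2Tv_j.$$

By Lemma 2 and concavity, the second samplers contribute at most
$$\sum_i\frac1{\pi_i}\cdot\frac{f_i\pi_i}{B\sigma_i}\sum_{s\le v_{ij}}s^{1-p}\le\frac{Cf}B\sum_iv_{ij}^{2-p}\le C\varepsilon^2fv_j^{2-p}.$$

High tokens occur only at sites with $\sigma_i\le1/d$. If $d\le\varepsilon^{-2}$, Hölder's inequality bounds their contribution by
$$\frac{Cf}\beta\sum_{i:\sigma_i\le1/d}\sigma_iv_{ij}^{2-p}\le\frac{Cfd^{p-2}}\beta\sum_i\sigma_i^{p-1}v_{ij}^{2-p}\le C\varepsilon^2fv_j^{2-p}.$$
If $d>\varepsilon^{-2}$, then $d\beta=\varepsilon^{-2p}$ and these sites have $f_i=f\pi_i/d$. Their contribution is at most
$$\sum_i\frac{f\pi_i}{d\beta}\,v_{ij}(\varepsilon^2\pi_iT)^{1-p}\le\varepsilon^2fT^{1-p}v_j.$$

The total variance is thus at most $C\varepsilon^2(f/T^p+1)(T+v_j)^2$. After taking medians, (1) holds with $\gamma=\varepsilon$, with probability $1-n^{-2}$. For $T_j>0$, Lemma 4 then gives $(y_j-v_j)^2\le C\varepsilon^2(fv_j^{2-p}+v_j^2)$. Since $v_j^p\le F$, this proves (2).

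**Communication cost.** The first samplers cost $\tilde O(k\beta)$ bits. Let $\sigma_i^+$ be the largest share that site $i$ ever has, so that $\sum_i\sigma_i^+=O(\log n)$ by Lemma 3. In one copy, site $i$ is ever selected with probability $\min\{1,d\sigma_i^+\}$. It then receives $O(\log n)$ requests, and its final rate is at most $2B\max\{\sigma_i^+,1/d\}$. Hence the expected feedback is $\tilde O(d)$, and the expected sum of the final rates is $\tilde O(B)$. ∎

**Remark.** A coordinator that can broadcast may instead announce $f$ whenever it doubles. Every site then samples at rate $\Theta(B\sigma_i)$, never lowering its rate, and only the second part of the variance remains. This gives communication $\tilde O(k+k^{p-1}/\varepsilon^2)$ with $\mathrm{polylog}(n)$ broadcast bits.

*Proof of the upper bound in Theorem 1.* Run the appropriate algorithm independently on each substream $A_l$, with accuracy $\varepsilon/(C\phi)$, and apply Lemma 1.

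To obtain worst-case costs, stop a sampler of current rate $\beta$ after $C(\beta+1)\log n$ tokens, and stop a subscription after $C\log n$ tokens. By Chernoff bounds, none of these limits is reached except with probability $1/n$. In Algorithm 3, the coordinator also stops making requests before their number or the sum of the rates exceeds $100$ times the bound on its expectation. None of these rules needs feedback, and the success probability remains at least $0.9$.

Take $d=\max\{1,D/\mathrm{polylog}(n)\}$, capped at the top of its allowed range. The communication is $\tilde O(\Phi_p(D+1))$. In the coordinator model, each site treats its input as a stream, and the coordinator makes requests only for the final time. This takes two rounds. ∎

## 4 Lower Bounds with Limited Feedback

### 4.1 A Planted Distribution

Alice and $r$ players communicate on a blackboard, possibly with private coins. The transcript is $\Pi$. The universe $[N]\times[M]$ consists of $N$ independent blocks, and the distribution has parameters $q,\theta\in(0,1/2]$.

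In block $a$, draw a uniform position $J_a\in[M]$ and a bit $Z_a\sim\mathrm{Bernoulli}(\theta)$. Each player holds each element of the block independently with probability $q$. If $Z_a=1$, every player is also given $(a,J_a)$. Alice knows $J$. We write $X$ for the players' sets and $X_a$ for their restrictions to block $a$.

We use the following form of an inequality of Jayram [9]. Its proof is recalled in the appendix.

**Lemma 5.** *Let $\rho_1,\dots,\rho_r\ge0$ be random variables with $\mathsf E\prod_{i\in A}\rho_i=1$ for every $A\subseteq[r]$. Then*
$$\mathsf E\big(\sqrt{\rho_1\cdots\rho_r}-1\big)^2\le4\sum_i\mathsf E(\sqrt{\rho_i}-1)^2.$$

We first treat one block. Alice may occasionally reveal a great deal about $J$, so the proof stops the protocol when this happens.

**Lemma 6.** *Let $N=1$, and let $Q$ and $P$ be the distributions given $Z=0$ and $Z=1$, respectively. Then*
$$\mathrm{TV}(P_{J,\Pi},Q_{J,\Pi})\le\sqrt{2I_Q(J;\Pi)}+\sqrt{8I_Q(X;\Pi)/(qM)}.$$

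*Proof.* Let $x_{ij}$ indicate that player $i$ holds $j$. For a partial transcript $\nu$, put
$$\omega_j(\nu)=\frac{Q(\nu\mid J=j)}{Q(\nu)},\qquad\rho_{ij}(\nu)=\frac{Q(x_{ij}=1\mid\nu)}q,\qquad\Delta_j(\nu)=\sum_i\big(\sqrt{\rho_{ij}(\nu)}-1\big)^2.$$
The probability of $\nu$ given the inputs is a product of one factor per party, and the inputs are independent under $Q$. So $\omega_j$ changes only when Alice speaks, and $\rho_{ij}$ only when player $i$ speaks. Moreover, if $J=j$ and $x_{ij}$ is forced to be $1$ for $i\in A$, the probability of $\nu$ becomes
$$Q(\nu)\,\omega_j(\nu)\prod_{i\in A}\rho_{ij}(\nu).\tag{3}$$

Relative entropy dominates squared Hellinger distance, so $I_Q(x_{ij};\Pi)\ge q\,\mathsf E_Q(\sqrt{\rho_{ij}(\Pi)}-1)^2$. The bits $x_{ij}$ are independent under $Q$, and hence
$$\frac1M\sum_j\mathsf E_Q\Delta_j(\Pi)\le\frac{I_Q(X;\Pi)}{qM}.\tag{4}$$

Fix $j$. Let $\Pi^j$ be the transcript stopped at the first node with $\omega_j>2$, if there is one. Each $\rho_{ij}$ is a $Q$-martingale, and $(\sqrt x-1)^2$ is convex. Thus $\Delta_j$ starts at zero, has non-negative drift at the players' nodes, and does not change at Alice's nodes.

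Conditioning on $J=j$ leaves the transition probabilities at a player's node unchanged. It multiplies the probability of reaching an unstopped node by $\omega_j\le2$. Summing the drifts gives
$$\mathsf E_Q[\Delta_j(\Pi^j)\mid J=j]\le2\,\mathsf E_Q\Delta_j(\Pi).$$
By (3), Lemma 5 applies to the variables $\rho_{ij}(\Pi^j)$ under $Q(\cdot\mid J=j)$. Given $J=j$, the laws of $\Pi^j$ under $P$ and $Q$ are therefore at total variation distance at most $\sqrt{8\,\mathsf E_Q\Delta_j(\Pi)}$. Averaging over $j$ and using (4) gives the second term of the lemma.

Passing from stopped to full transcripts adds at most $Q_{J,\Pi}(\mathcal S)$, where $\mathcal S$ is the set of pairs $(j,\Pi)$ for which stopping occurs. The stopping rule gives $Q_{J,\Pi}(\mathcal S)\ge2(Q_J\otimes Q_\Pi)(\mathcal S)$. Pinsker's inequality now yields
$$Q_{J,\Pi}(\mathcal S)\le2\,\mathrm{TV}(Q_{J,\Pi},Q_J\otimes Q_\Pi)\le\sqrt{2I_Q(J;\Pi)}.\qquad∎$$

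**Lemma 7.** *For any $N$, let $\Lambda=I(J;\Pi\mid X,Z)+I(X;\Pi\mid J,Z)/(qM)$. Write $Z_{-a}$ for all bits of $Z$ other than $Z_a$. Then*
$$\sum_a\mathsf E\big|\Pr[Z_a=1\mid\Pi,J,Z_{-a}]-\theta\big|\le C\theta\sqrt{N\Lambda}.$$

*Proof.* Fix $a$ and let $W=(Z_{-a},J_{<a},X_{>a})$. Given $W$, the vector $J_{>a}$ and the $r$ players' parts of $X_{<a}$ are mutually independent, and are independent of block $a$. They can be regarded as private coins in a one-block protocol. Let $\delta_a$ be the distance in Lemma 6 for this protocol, averaged over $W$.

Given $W$ and $Z_a=0$, the position $J_a$ is independent of $X$, and $X_a$ is independent of $J$. Since $\Pr[Z_a=0]\ge1/2$,
$$
\begin{aligned}
I(J_a;\Pi\mid W,Z_a=0)&\le I(J_a;\Pi\mid X,W,Z_a=0)\le2I(J_a;\Pi\mid X,Z,J_{<a}),\\
I(X_a;\Pi\mid W,Z_a=0)&\le I(X_a;\Pi\mid J,W,Z_a=0)\le2I(X_a;\Pi\mid J,Z,X_{>a}).
\end{aligned}
$$
Lemma 6 and the chain rule give $\sum_a\delta_a^2\le C\Lambda$.

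Given $(W,J_a)$, the vector $J_{>a}$ is independent of $(Z_a,X_{\le a})$. By the product form of transcript probabilities, this remains true given $\Pi$. Hence
$$\Pr[Z_a=1\mid\Pi,W,J]=\Pr[Z_a=1\mid\Pi,W,J_a].$$
By Bayes' rule, the mean absolute deviation of this probability from $\theta$ is $2\theta(1-\theta)\delta_a$. Removing $X_{>a}$ from the conditioning can only reduce the deviation. Summing over $a$ and applying Cauchy–Schwarz finishes the proof. ∎

**Reduction to $F_p$.** Both lower bounds use the following reduction. Alice plays the coordinator and site $k$. She holds $J$ and an independent uniform vector $\alpha\in\{\pm1\}^N$. The other sites hold sets, and $s_a$ denotes the number of these sets that contain $(a,J_a)$.

Fix an integer $L$. In one run, site $k$ holds $L$ copies of $(a,J_a)$ for each $a$ with $\alpha_a=1$. In a second run, it does so for each $a$ with $\alpha_a=-1$. The difference between the two moments is exactly
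$$G=\sum_a\alpha_a\,g(s_a),\qquad g(s)=(L+s)^p-s^p.$$
In the tracking model, assign a fixed time slot to every possible token and read the answer at the end.

Let $\delta>0$ be a small constant to be chosen. Below, $C$ does not depend on $\delta$. Repeat the runs and take medians, using $K=O(\log(1/\delta))$ runs in all. Our instances will have $\mathsf EF\le CNL^p$ in both runs. By Markov's inequality, with probability $1-4\delta$ Alice obtains an estimate with
$$|\hat G-G|\le C\varepsilon NL^p/\delta.\tag{5}$$

We also need two elementary lemmas, proved in the appendix. The second is a variance form of the Gap-Hamming bound; see [4, 11] for related statements.

**Lemma 8.** *Suppose $\mathsf ES^4\le4\sigma^4$ and $\Pr[|\hat S-S|>\eta\sigma]\le\eta\le1$. After clipping to $[-\eta^{-1/4}\sigma,\eta^{-1/4}\sigma]$, the estimate $\hat S$ has mean squared error at most $18\sqrt\eta\,\sigma^2$.*

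**Lemma 9.** *Let $\alpha,Y\in\{\pm1\}^N$ be independent, with entropies $N\ln2-h_1$ and $N\ln2-h_2$. Then $\mathsf{Var}\langle\alpha,Y\rangle\ge N/11-2(h_1+h_2)$.*

### 4.2 Lower Bound for $p\ge2$

**Theorem 4.** *Let $p\ge2$ and $D+1\le c/\varepsilon^2$. In either model, even if a broadcast is charged only once,*
$$U=\Omega\Big(\frac{k^{p-1}}{\varepsilon^p(D+1)^{p/2-1}}\Big).$$

*Proof.* Let $N$ be a sufficiently large constant multiple of $D+1$, with the constant chosen after $\delta$. By hypothesis we may assume $N\le\delta^4/\varepsilon^2$. Use the planted distribution with
$$r=k-1,\qquad\theta=\frac12,\qquad q=\frac{\delta^3}r,\qquad L=\Big\lfloor\frac{\delta^2r}{\varepsilon\sqrt N}\Big\rfloor\ge r,\qquad M=\lceil L^p\rceil.$$
Then $NM\le n$. Each element $(a,J_a)$ has frequency at most $2L$, and every other frequency is binomial with mean at most $1$. So $\mathsf EF\le CNL^p$.

**What Alice learns.** Put $Y_a=2Z_a-1$ and $S=\langle\alpha,Y\rangle$. On $[0,L]$ we have $pL^{p-1}\le g'\le p(2L)^{p-1}$. If $Z_a=1$ then $s_a=r$, and otherwise $s_a$ is binomial with mean $\delta^3$. Consequently
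$$G=\frac{g(r)+g(0)}2\sum_a\alpha_a+\frac{g(r)-g(0)}2\Big(S+\sum_a\alpha_ae_a\Big),$$
where the errors $e_a$ are independent of $\alpha$ and satisfy $\mathsf Ee_a^2\le C\delta^3$.

By Chebyshev's inequality, $|\sum_a\alpha_ae_a|\le\delta\sqrt N$ except with probability $C\delta$. Dividing (5) by $g(r)-g(0)\ge rL^{p-1}$ gives an error of at most $C\varepsilon NL/(\delta r)\le C\delta\sqrt N$. Thus Alice learns $S$ within $C\delta\sqrt N$, with probability $1-C\delta$. Fix the protocol's coins so that this remains true.

Write on the blackboard all messages between the coordinator and the first $r$ sites. Alice appends her estimate, rounded to a multiple of $\delta\sqrt N$ and clipped as in Lemma 8. For small enough $\delta$, that lemma gives
$$\mathsf E\,\mathsf{Var}(S\mid\Pi,J)\le N/22.\tag{6}$$

**What this costs.** Given $X$, the transcript is determined by Alice's messages. Given $(J,\alpha)$, it is determined by the sites' messages. Hence
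$$H(\Pi\mid X)\le h:=2KD+O(\log(1/\delta)),\qquad H(\Pi\mid J,\alpha)\le2KU.$$
Since $\alpha$ is independent of $(J,Z,X)$, it follows that $I(\alpha;\Pi\mid J)\le h$ and $\Lambda\le h+2KU/(qM)$.

The entropy of a $\mathrm{Bernoulli}(x)$ variable is at least $(1-2|x-1/2|)\ln2$. Applying Lemma 7, with $\alpha$ as Alice's private coins, gives
$$I(Z;\Pi\mid J)\le\sum_a\big(\ln2-H(Z_a\mid\Pi,J,Z_{-a})\big)\le C\sqrt{N\Lambda}.$$
Given $(\Pi,J)$, the vectors $\alpha$ and $Y$ are independent. Lemma 9 therefore yields
$$\mathsf E\,\mathsf{Var}(S\mid\Pi,J)\ge N/11-2h-C\sqrt{N\Lambda}.$$
Comparing with (6), we get $h+2KU/(qM)\ge c_0N$ for an absolute constant $c_0>0$. Choose $N\ge2h/c_0$. Then
$$U=\Omega(NqM)=\Omega\big(r^{p-1}\varepsilon^{-p}N^{1-p/2}\big).\qquad∎$$

### 4.3 Lower Bound for $1<p<2$

**Theorem 5.** *Let $1<p<2$ and $D+1\le ck$. In either model,*
$$U=\Omega\Big(\frac{k}{\varepsilon^2(D+1)}\min\{D+1,\varepsilon^{-2}\}^{p-1}\Big).$$

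*Proof.* Set
$$r=\max\{100KD,\lceil\delta^{-3}\rceil\},\qquad L=\min\{r,\lfloor\delta^4/\varepsilon^2\rfloor\},\qquad N=\lfloor\delta^4/(\varepsilon^2L)\rfloor,$$
and let $M=\lceil L^p\rceil$, $q=1/r$ and $\theta=L/(2r)$. For small enough $c$ and $\varepsilon_0$, we have $r\le k-1$, $L\ge\delta^{-3}$ and $NM\le n$.

Choose $r$ of the first $k-1$ sites uniformly at random and call them *active*. The rest of these sites are empty. Given $J$, each active site $i$ independently receives a set $X^i$ from the one-player planted distribution, with its own hidden bits $Z^i$. Again $\mathsf EF\le CNL^p$.

**What Alice learns.** Put
$$S=\sum_{i\text{ active}}\sum_a\alpha_a(Z_a^i-\theta),\qquad\sigma^2=Nr\theta=NL/2.$$
Then $\mathsf ES^4\le3\sigma^4+\sigma^2\le4\sigma^4$. The function $(1+x)^p-x^p$ is Lipschitz on $[0,\infty)$, and is smooth with positive derivative near $1/2$. By scaling, $g'(L/2)=\Theta(L^{p-1})$, and for all $s\ge0$,
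$$|g(s)-g(L/2)-g'(L/2)(s-L/2)|\le CL^{p-2}(s-L/2)^2.$$
The difference $s_a-\sum_iZ_a^i$ is non-negative and is dominated by a binomial variable of mean $1$. Also $\mathsf E(s_a-L/2)^4\le CL^2$. Therefore
$$G=g(L/2)\sum_a\alpha_a+g'(L/2)\Big(S+\sum_a\alpha_ae_a\Big),$$
where the errors $e_a$ are independent of $\alpha$ and satisfy $\mathsf Ee_a^2\le C\le C\delta^3L$.

By (5) and Chebyshev's inequality, Alice learns $S$ within $C\delta\sigma$, with probability $1-C\delta$. For small enough $\delta$, Lemma 8 gives her an estimate with mean squared error at most $\sigma^2/1000$.

**Many sites say little.** Fix the protocol's coins. Let $\Pi_i$ be everything site $i$ would send in the $K$ runs if it were never contacted. This is a function of its set. Put $\ell=5KU/k$, and call the site *terse* if $\Pi_i$ has at most $\ell$ bits for every set.

At least half of the first $k-1$ sites are terse. Otherwise, give every site that is not terse a set witnessing this. At most $KD\le(k-1)/100$ sites are contacted. So at least $k/5$ sites send more than $\ell$ bits each, which exceeds the total $KU$.

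Suppose now that $K\ell\le c_1NqM$ for a sufficiently small constant $c_1$. Fix a terse active site, and let $\mu_a=\Pr[Z_a^i=1\mid\Pi_i,J]$. Since $H(\Pi_i)\le2K\ell$, Lemma 7 with a silent Alice and Jensen's inequality give
$$\sum_a\mathsf E|\mu_a-\theta|\le N\theta/8.$$
Let $\Sigma$ be the covariance matrix of $Z^i$ given $(\Pi_i,J)$. With probability at least $1/2$,
$$\operatorname{tr}\Sigma=\sum_a\mu_a(1-\mu_a)\ge N\theta(1-\theta)-N\theta/4\ge N\theta/4.$$
The vector $\alpha$ is independent of $\Sigma$. Given $\Sigma$, the quantity $V_i=\alpha^\top\Sigma\alpha$ has mean $\operatorname{tr}\Sigma$ and second moment at most $3(\operatorname{tr}\Sigma)^2$. The Paley–Zygmund inequality gives
$$\Pr[V_i\ge N\theta/8]\ge1/24.$$

**The remaining variance.** Reveal the coins, the active sites, $J$, $\alpha$ and all the $\Pi_i$. The pairs $(X^i,Z^i)$ are still independent. Now run the protocol, and reveal $(X^i,Z^i)$ when active site $i$ is first contacted. The revealed information determines Alice's estimate.

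Each decision to reveal a site depends only on what was revealed earlier. The unrevealed pairs therefore stay independent, with unchanged conditional laws. Hence the conditional variance of $S$ is at least the sum of $V_i$ over the unrevealed terse active sites.

In expectation at least $r/2$ active sites are terse, and at most $KD\le r/100$ sites are revealed. Alice's mean squared error is thus at least
$$\Big(\frac r{48}-\frac r{100}\Big)\frac{N\theta}8\ge\frac{\sigma^2}{800},$$
a contradiction. So $K\ell>c_1NqM$, which gives $U=\Omega(kNL^p/r)=\Omega(kL^{p-1}/(\varepsilon^2r))$. ∎

*Proof of the lower bound in Theorem 1.* Fact 1 gives the terms of $\Phi_p(D+1)$ that do not involve $D$. Theorems 4 and 5 give the remaining term in their respective ranges. Outside those ranges, that term is $O(k^{p-1}/\varepsilon^2)$. ∎

## A Appendix for Section 4

The conditioning in Lemma 7 follows the direct-sum argument of [2]. We prove the remaining tools here.

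*Proof of Lemma 5 (following [9]).* Pad the list with ones so that $r$ is a power of two. The case $r=1$ is trivial. For $i\ne i'$,
$$\mathsf E(\sqrt{\rho_i\rho_{i'}}-1)^2=2-2\,\mathsf E\sqrt{\rho_i\rho_{i'}}=\mathsf E(\sqrt{\rho_i}-\sqrt{\rho_{i'}})^2.$$
The sum of the right side over all pairs is at most $r\sum_i\mathsf E(\sqrt{\rho_i}-1)^2$. A random perfect matching contains each pair with probability $1/(r-1)$. So, for some matching, replacing each matched pair by its product increases $\sum_i\mathsf E(\sqrt{\rho_i}-1)^2$ by a factor of at most $r/(r-1)$. The new list satisfies the same hypothesis. Iterating loses at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. ∎

*Proof of Lemma 8.* The clipped versions of $\hat S$ and $S$ have mean squared difference at most $(\eta^2+4\sqrt\eta)\sigma^2$. Clipping changes $S$ in mean square by at most $\mathsf ES^4/(\eta^{-1/4}\sigma)^2\le4\sqrt\eta\,\sigma^2$. Now use $(x+y)^2\le2x^2+2y^2$. ∎

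*Proof of Lemma 9.* Let $\Sigma_1,\Sigma_2$ be the covariance matrices of $\alpha$ and $Y$. Conditioning on $\alpha$ shows that $\mathsf{Var}\langle\alpha,Y\rangle\ge\operatorname{tr}(\Sigma_1\Sigma_2)$.

Add independent uniform noise on $[-1,1]^N$ to each vector. The results have covariance $\Sigma_b+I/3$ and differential entropy $N\ln4-h_b$, for $b=1,2$. A Gaussian maximizes entropy for a given covariance, so
$$\det(\Sigma_b+I/3)^{1/N}\ge\frac{16}{2\pi e}\,e^{-2h_b/N}.$$
We have $\operatorname{tr}\Sigma_b\le N$. The arithmetic–geometric mean inequality therefore gives
$$\operatorname{tr}(\Sigma_1\Sigma_2)+\frac{7N}9\ge\operatorname{tr}\big((\Sigma_1+I/3)(\Sigma_2+I/3)\big)\ge0.877\,N\,e^{-2(h_1+h_2)/N}.$$
The lemma follows from $e^{-x}\ge1-x$ and $0.877-7/9>1/11$. ∎
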